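# On the Value of Private Information in Affine Bayesian Routing Games: A Tight Bound for Arbitrary Networks with Small Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a planner who observes the random free-flow times of a network with affine delays and informs the users privately. We give a performance guarantee for every topology and any number of origin-destination pairs. Let $\kappa_1,\dots,\kappa_n>0$ be the eigenvalues of the covariance of the free-flow times, relative to the congestion slopes, on the space of reroutings. If the no-information equilibrium is nondegenerate and the fluctuations are small enough, an explicit private signal saves at least $(\sum_i\sqrt{\kappa_i})^2/(4n)$ in expected travel time, while public signals save nothing. This bound is tight for every spectrum. If, moreover, the no-information equilibrium is optimal for the mean state, as a flat toll can ensure, centralized routing saves $\sum_i\kappa_i/4$. In this regime, with uncorrelated links, private signals reach the system optimum on every network whose links share one variance-to-slope ratio, whereas any two different ratios can prevent this. We relax the smallness condition when link flows determine path flows, and for acyclic single-destination networks with elliptical or Gaussian priors.

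**Index Terms.** Routing games, information design, private signals, system optimum.

## I. Introduction

Travel times change from day to day, and a road network is used efficiently only if traffic adapts to these changes. Navigation services observe them and can address each driver separately. It is therefore natural to ask how much of the benefit of centralized routing can be obtained just by choosing what each driver is told.

Routing games describe the outcome of selfish route choice as a Wardrop equilibrium [2], [3]. The equilibrium is generally inefficient, because users ignore the delay they cause to others [4]. Marginal-cost tolls correct this, but in a random environment they have to vary with traffic conditions. A flat toll can correct the average flow, but not the reaction of the flow to the state.

Information design was introduced in this context in [5], [6]. Optimal public signals are hard to approximate [7]. With affine delays, random offsets and one origin-destination pair, full revelation is always an optimal public signal exactly on series-parallel networks [8]. Private policies are computed by moment methods in [9], and their outcomes in large anonymous games are studied in [10]. Other works add tolls [11], heterogeneous beliefs [12], coordinated fleets [13], or competing platforms [14].

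The closest work is that of Ambrogio, Cianfanelli and Como [1], which extends results for parallel links [6], [15], [16]. It characterizes when private signals achieve a full-support optimum, for one origin-destination pair and an injective link-path incidence matrix. Its sufficient conditions tighten as the topology becomes richer. Equal expected free-flow times suffice on two parallel links. On more parallel links the states are also taken to be uncorrelated, and beyond parallel links a certain matrix is required to be Metzler. Non-injective networks are left open, and no bound is given on the loss when optimality fails.

In this paper we show that the topology can be removed from the problem, and that the relevant quantity is the spectrum $\kappa$ of the noise relative to the congestion slopes. Suppose that the no-information equilibrium is nondegenerate and optimal for the mean state, and that the fluctuations are nonsingular and small. Then, on every network, private signals recover at least the fraction
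$$
\beta=\frac{\big(\sum_{i}\sqrt{\kappa_i}\big)^2}{n\sum_{i}\kappa_i}\tag{1}
$$
of the saving of centralized routing (Theorem 1). No better function of the spectrum is possible (Theorem 3). For uncorrelated links whose variance-to-slope ratios differ by at most a factor $\rho$, we obtain $\beta\ge 4\sqrt\rho/(1+\sqrt\rho)^2$, whatever the size of the network. This gives $8/9$ for $\rho=4$ and exact optimality for $\rho=1$. Exact optimality can fail for every $\rho>1$ (Theorem 4). Theorem 2 allows larger fluctuations on two classes of networks.

Our approach is to construct recommendations that users may well disobey, but only in ways that cannot increase the system cost. Such recommendations exist on every network once the state has been whitened.

Section II sets up the model and Section III computes two benchmarks. Section IV contains the main results, followed by examples in Section V and open questions in Section VI.

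### A. Notation

We write $x'$ for the transpose of $x$ and $[x]$ for the diagonal matrix with diagonal $x$. For a set $\mathcal F$, we let $\mathcal F-\mathcal F=\{x-\tilde x:x,\tilde x\in\mathcal F\}$. Vector inequalities are entrywise. Relations between random quantities hold almost surely.

## II. Problem formulation and preliminary results

We use the model of [1], with an optional flat toll.

### A. Transportation network model

The network is a finite directed multigraph with link set $\mathcal E$. Each origin-destination pair $k$ has a throughput $\upsilon_k>0$ and a nonempty set $\Gamma_k$ of admissible simple paths, by default all of them. Let $a_\gamma\in\{0,1\}^{\mathcal E}$ be the incidence vector of path $\gamma$. A path flow is a vector $z\ge0$ with $\sum_{\gamma\in\Gamma_k}z_\gamma=\upsilon_k$ for all $k$. The corresponding link flows $\sum_\gamma z_\gamma a_\gamma$ form a polytope $\mathcal F$.

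The delay of link $e$ is $f_e/\alpha_e+\Theta_e$, with $\alpha_e>0$. The network state $\Theta$ has mean $\bar\theta$ and covariance matrix $K$. Its sign plays no role, so Gaussian priors are allowed. With $R=[\alpha]^{-1}$, the system cost of a random flow $f\in\mathcal F$ is
$$
C(f)=\mathbb E[f'(\Theta+Rf)].
$$
The system optimum $f^*(\theta)$ minimizes $x'(\theta+Rx)$ over $\mathcal F$. Users also pay a state-independent toll $t\in\mathbb R^{\mathcal E}_+$, which does not enter $C$. The model of [1] has $t=0$.

### B. Information structure and Bayesian equilibrium

A *rule* $\pi$ specifies the fraction $\pi^k_m(\Theta)$ of the users of pair $k$ who receive each message $m$ from a finite set. Every rule is implemented by a deterministic fair signal policy [1, Example 1]. A *garbled* rule may also depend on a random variable independent of $\Theta$. None of our positive results uses garbling.

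A *response* $y$ specifies the fraction $y^k_{\gamma m}$ of the recipients of $m$ in pair $k$ who take $\gamma\in\Gamma_k$. It generates the flow
$$
f^{\pi,y}=\sum_k\upsilon_k\sum_m\pi^k_m\sum_{\gamma\in\Gamma_k}y^k_{\gamma m}a_\gamma .
$$
The flow $f=f^{\pi,y}$ is a *Bayesian Wardrop equilibrium* (BWE) if
$$
y^k_{\gamma m}>0\ \Longrightarrow\ \mathbb E\big[\pi^k_m\,(a_\gamma-a_{\tilde\gamma})'(\Theta+Rf+t)\big]\le0\qquad\forall\tilde\gamma\in\Gamma_k .
$$
Equilibria are the minimizers of the expected Beckmann potential, so every rule has a unique BWE, denoted by $f^\pi$ [1, Proposition 2]. Given another response $\tilde y$, multiply the last inequality by $\upsilon_ky^k_{\gamma m}\tilde y^k_{\tilde\gamma m}$ and sum. This gives
$$
\mathbb E\big[(\Theta+Rf^\pi+t)'(f^\pi-f^{\pi,\tilde y})\big]\le0 .\tag{2}
$$

### C. Problem formulation

Let $\bar f$ be the equilibrium without information. We study the *saving*
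$$
S(f)=C(\bar f)-C(f).
$$
Let $\mathcal L=\operatorname{span}(\mathcal F-\mathcal F)$ be the space of *reroutings*, of dimension $n\ge1$. Throughout, we use the inner product $\langle x,u\rangle=x'Ru$ and its norm $\|\cdot\|$. Define the random vector $Z\in\mathcal L$ by
$$
\langle Z,u\rangle=(\Theta-\bar\theta)'u\qquad\forall u\in\mathcal L .
$$
Its covariance operator $T$ on $\mathcal L$ satisfies $\langle x,Tu\rangle=x'Ku$. The eigenvalues $\kappa_1,\dots,\kappa_n$ of $T$ form the *spectrum* of the game.

**Assumption 1.** The flow $\bar f$ is in the relative interior of $\mathcal F$, and $\kappa_i>0$ for all $i$.

The first part says that $\bar f$ is induced by a path flow that uses every admissible path. Proposition 3 deals with unused paths. Under Assumption 1, $(\bar\theta+R\bar f+t)'u=0$ on $\mathcal L$. Hence (2) becomes
$$
\mathbb E\langle Z+F,F-H\rangle\le0,\qquad F=f^\pi-\bar f,\quad H=f^{\pi,\tilde y}-\bar f .\tag{3}
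$$
Users can ignore their messages, so $H=0$ is always allowed. With the Cauchy–Schwarz inequality, this choice gives
$$
\mathbb E\|F\|^2\le\mathbb E\|Z\|^2,\qquad \mathbb E\|Z+F\|^2\le\mathbb E\|Z\|^2=\sum_i\kappa_i .\tag{4}
$$

Information cannot remove an inefficiency that is present when $\Theta$ is deterministic. For comparisons with $f^*$ we therefore use a second assumption.

**Assumption 2.** $\bar f=f^*(\bar\theta)$.

This always holds under the flat toll $t=Rf^*(\bar\theta)$. For $t=0$ and under Assumption 1, it says that the paths of each pair have equal expected free-flow times. That is the condition $\Delta=\mathbf 0$ of [1].

## III. Preliminary considerations

For a random vector $F\in\mathcal L$, let
$$
J(F)=-\mathbb E\langle Z+F,F\rangle=\frac14\sum_i\kappa_i-\mathbb E\|F+Z/2\|^2 .\tag{5}
$$

**Proposition 1.** Let Assumption 1 hold.

(i) If $\mathbb E[f]=\bar f$ or Assumption 2 holds, then $S(f)=J(f-\bar f)$.

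(ii) Under Assumption 2, $f^*$ is the projection of $\bar f-Z/2$ onto $\mathcal F$. Moreover, $S(f^*)\le\frac14\sum_i\kappa_i$, with equality if $\bar f-Z/2\in\mathcal F$.

(iii) If $\bar f-Z\in\mathcal F$, every public signal has zero saving.

*Proof.* With $F=f-\bar f$,
$$
f'(\Theta+Rf)-\bar f'(\Theta+R\bar f)=(\bar\theta+2R\bar f)'F+\langle Z+F,F\rangle .
$$
The first term on the right has zero mean if $\mathbb E[F]=0$. It vanishes under Assumption 2, since $\bar f$ is then an interior optimum. This proves (i) and (ii).

Given a public message $m$, the choice $F=-\mathbb E[Z\mid m]$ is feasible and equalizes the expected path costs of each pair. It is thus the equilibrium, and it satisfies $\mathbb E[F]=0$ and $J(F)=0$. ∎

Part (iii) is a version of [1, Proposition 3] and [8, Lemma 1]. Informally, informed users react twice as strongly as the planner would like, and this cancels the value of the information.

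## IV. Main results

We first prove a comparison principle and apply it to arbitrary networks. We then allow larger fluctuations, and finally show that the results are tight.

### A. Comparison principle

**Definition 1 (Aligned rule).** A rule $\pi$ is *aligned* with a random vector $X\in\mathcal L$ if it has a response $y$ such that $f^{\pi,y}=\bar f+X$ and
$$
y^k_{\gamma m}>0\ \Longrightarrow\ \mathbb E\big[\pi^k_m\langle X,a_\gamma-a_{\tilde\gamma}\rangle\big]\ge0\qquad\forall\tilde\gamma\in\Gamma_k .\tag{6}
$$

The quantity $\langle X,a_\gamma\rangle$ is the excess congestion delay on $\gamma$. Thus $y$ sends each user to a path on which she expects the *largest* excess congestion. It need not be an equilibrium, but a user who deviates moves to a path that is, in this sense, no more crowded.

**Proposition 2.** Let Assumption 1 hold. If $\pi$ is aligned with $X$, then $J(f^\pi-\bar f)\ge J(X)$.

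*Proof.* Let $F=f^\pi-\bar f$. Summing (6) against the equilibrium response, as in the derivation of (2), gives $\mathbb E\langle X,X-F\rangle\ge0$. By (3) with $H=X$,
$$
\mathbb E\langle Z+F,F\rangle\le\mathbb E\langle Z+F,X\rangle\le\mathbb E\langle Z+X,X\rangle .\qquad∎
$$

The first inequality is the usual starting point of price-of-anarchy bounds [17]. Alignment makes the second one lossless.

We apply Proposition 2 to a multiple of the symmetrically whitened state (see, e.g., [20]):
$$
X=-\frac s2\,T^{-1/2}Z,\qquad s=\frac1n\sum_i\sqrt{\kappa_i}.\tag{7}
$$
From now on, $X$ denotes this vector. It has mean zero and covariance $(s^2/4)I$ on $\mathcal L$, and
$$
J(X)=\frac s2\operatorname{tr}T^{1/2}-\frac{ns^2}4=\frac{ns^2}{4}.\tag{8}
$$

### B. A guarantee for arbitrary networks

A *routing table* $m=(m_k)_k$ lists one path $m_k\in\Gamma_k$ for each pair. Its flow is $v_m=\sum_k\upsilon_ka_{m_k}$. The next lemma rests on the divergence-theorem identity that also underlies barycentric coordinates built from polar duals [18].

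**Lemma 1.** There are a probability vector $(p_m)$ and vectors $g_m\in\mathcal L$, indexed by the routing tables, such that:

(i) $\sum_mg_m=0$;

(ii) $\sum_m\langle g_m,x\rangle v_m=x$ for all $x\in\mathcal L$;

(iii) $\langle g_m,a_{m_k}-a_\gamma\rangle\ge0$ for all $k$ and $\gamma\in\Gamma_k$;

(iv) $|\langle g_m,x\rangle|\le2np_m$ for all $x\in\mathcal F-\mathcal F$.

*Proof.* For $w\in\mathcal L$, let $m(w)$ be the table whose paths maximize $\langle w,a_\gamma\rangle$. It is unique outside finitely many hyperplanes. The function
$$
|w|_{\mathcal F}=\max_{x\in\mathcal F-\mathcal F}\langle w,x\rangle=\langle w,v_{m(w)}-v_{m(-w)}\rangle
$$
is a norm on $\mathcal L$, with gradient $v_{m(w)}-v_{m(-w)}$ almost everywhere. Let $W$ have density proportional to $e^{-|w|_{\mathcal F}}$ on $\mathcal L$, and set
$$
p_m=\mathbb P(m(W)=m),\qquad g_m=2\,\mathbb E\big[W\,\mathbf 1_{\{m(W)=m\}}\big].
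$$
Claim (i) follows from the symmetry of $W$, and (iii) from the definition of $m(w)$.

For $x\in\mathcal L$, the function $\langle x,w\rangle e^{-|w|_{\mathcal F}}$ is Lipschitz, and both it and its gradient decay exponentially. Its gradient therefore integrates to zero. Using symmetry again,
$$
x=\mathbb E\big[\langle x,W\rangle(v_{m(W)}-v_{m(-W)})\big]=2\,\mathbb E\big[\langle x,W\rangle v_{m(W)}\big],
$$
which is (ii).

Finally, $\{w:m(w)=m\}$ is a cone, so the integral of $e^{-c|w|_{\mathcal F}}$ over it is proportional to $c^{-n}$. Differentiating at $c=1$ gives $\mathbb E[|W|_{\mathcal F}\mathbf 1_{\{m(W)=m\}}]=np_m$. Since $|\langle W,x\rangle|\le|W|_{\mathcal F}$ for $x\in\mathcal F-\mathcal F$, (iv) follows. ∎

Under Assumption 1 there is $\eta>0$ with $\bar f+\eta(\mathcal F-\mathcal F)\subseteq\mathcal F$. Comparing the widths of these two sets shows that $\eta\le1/2$.

**Theorem 1.** Consider any network satisfying Assumption 1, and suppose that
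$$
X\in\frac{\eta}{3n}(\mathcal F-\mathcal F).\tag{9}
$$
Then there is a rule $\pi$, identical for all origin-destination pairs, such that
$$
S(f^\pi)\ \ge\ \frac1{4n}\Big(\sum_i\sqrt{\kappa_i}\Big)^2 .\tag{10}
$$
If Assumption 2 also holds, then, with $\beta$ as in (1),
$$
S(f^\pi)\ge\beta\,S(f^*),\qquad C(f^\pi)-C(f^*)\le\frac14\sum_i\big(\sqrt{\kappa_i}-s\big)^2 .\tag{11}
$$

*Proof.* Let $\lambda=\eta/(1+\eta)\ge2\eta/3$. The messages are the routing tables and a blank message $0$, with
$$
\pi_0=1-\lambda,\qquad \pi_m=\lambda p_m+\langle g_m,X\rangle .\tag{12}
$$
These numbers sum to one by Lemma 1(i). By (9) and Lemma 1(iv),
$$
0\le\pi_m\le2\lambda p_m=2\,\mathbb E[\pi_m].\tag{13}
$$
Hence $\pi$ is a rule.

For $v\in\mathcal F$, let $q(v)=\bar f+\eta(\bar f-v)$. Then $q(v)\in\mathcal F$ and $\lambda v+(1-\lambda)q(v)=\bar f$. Consider the response in which the recipients of a table follow it, while the recipients of the blank split according to a path flow inducing $q(\bar v)$, where $\bar v=\sum_mp_mv_m$. By Lemma 1(ii), its flow is
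$$
(1-\lambda)q(\bar v)+\lambda\bar v+X=\bar f+X .
$$
For $u\in\mathcal L$ we have $\mathbb E[\pi_0\langle X,u\rangle]=0$ and $\mathbb E[\pi_m\langle X,u\rangle]=(s^2/4)\langle g_m,u\rangle$. By Lemma 1(iii), $\pi$ is aligned with $X$. Proposition 2 and (8) give $J(F)\ge ns^2/4$ for $F=f^\pi-\bar f$.

We next show that $\mathbb E[F]=0$. Write $f^\pi=(1-\lambda)f_0+\sum_m\pi_mf_m$, where $f_0,f_m\in\mathcal F$ are the flows that the equilibrium response would generate if everyone received that message. Changing only the response to the blank, replace $f_0$ by $q(\sum_mp_mf_m)$. This shifts the flow by a constant and makes its mean equal to $\bar f$. Thus $H=F-\mathbb E[F]$ is allowed in (3), which yields $\|\mathbb E[F]\|^2\le0$.

Proposition 1(i) now gives (10). The inequalities (11) follow from Proposition 1(ii) and the identity $\sum_i\kappa_i-ns^2=\sum_i(\sqrt{\kappa_i}-s)^2$. ∎

**Remark 1.** If $\Theta=\bar\theta+\varepsilon\Xi$ with $\Xi$ bounded and centered, then $X$ is proportional to $\varepsilon$ and $\beta$ does not depend on $\varepsilon$. Condition (9) thus holds for all small $\varepsilon$, and the conclusion has no error term. To send the messages (12), the planner does not need to know any individual user's origin or destination.

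In a large network most paths are unused. Let $\Gamma_k^\circ$ be the set of cheapest paths of pair $k$ for the link costs $\bar c=\bar\theta+R\bar f+t$. The *reduced game* admits only these paths. Denote its flow polytope by $\mathcal F^\circ$.

**Proposition 3.** (i) For a fixed $t$, and also for $t=Rf^*(\bar\theta)$, the flow $\bar f$ is in the relative interior of $\mathcal F^\circ$ for Lebesgue-almost every $\bar\theta$.

(ii) Let the reduced game satisfy Assumption 1, and compute $\kappa$ and $X$ in that game. There is $r>0$, depending only on the network, the throughputs, $\alpha$, $\bar\theta$ and $t$, such that (10) holds in the original game whenever $\|\Theta-\bar\theta\|\le r$ and $\|X\|\le r$. If $t=Rf^*(\bar\theta)$, so does (11).

*Proof.* See Appendix A. ∎

### C. Larger fluctuations and exact optimality

Call a network *single-destination* if it is acyclic, all pairs share one destination, all their paths are admissible, and every link lies on one of these paths. Call $\Theta$ *elliptical* if $\Theta-\bar\theta$ is a linear image of a random vector with orthogonally invariant law.

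**Theorem 2.** Let Assumptions 1 and 2 hold.

(i) If link flows determine path flows and $\bar f+X\in\mathcal F$, some rule satisfies (10) and (11).

(ii) If the network is single-destination, $\Theta$ is elliptical and $\bar f+X>0$, some rule satisfies (10) and (11).

(iii) Let the network be single-destination and $\Theta$ be Gaussian. Let $L$ be the maximum number of links in a path, $\upsilon=\sum_k\upsilon_k$, $f_{\min}=\min_e\bar f_e$, and $\delta=\sum_e\exp\big(-\bar f_e^2/(2\alpha_es^2)\big)$. Then some rule satisfies
$$
S(f^\pi)\ge\Big(\beta-4\delta^{1/4}-\frac{4L\upsilon\delta}{nf_{\min}}\Big)S(f^*).
$$

*Proof.* For (i) and (ii), Propositions 1 and 2 and (8) show that it suffices to find a rule aligned with $X$.

(i) Use (12) and the response from the proof of Theorem 1 formally, allowing negative $\pi_m$. This gives a signed path flow $z$ with the correct throughputs and with link flow $\bar f+X$. The map from path flows to link flows is injective on their polytope, hence on its affine hull. As $\bar f+X\in\mathcal F$, it follows that $z\ge0$. The rule that recommends $\gamma\in\Gamma_k$ with probability $z_\gamma/\upsilon_k$ is aligned with $X$, because
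$$
\mathbb E\big[z_\gamma\langle X,a_\gamma-a_{\tilde\gamma}\rangle\big]=\frac{\upsilon_ks^2}4\sum_{m:\,m_k=\gamma}\langle g_m,a_\gamma-a_{\tilde\gamma}\rangle\ge0 .
$$

(ii) Here $\mathcal F$ consists of the nonnegative vectors in $\bar f+\mathcal L$. For a positive $x\in\mathcal F$, let $x_v$ be the total flow leaving node $v$, and let $v(e)$ be the tail of $e$. We use the classical Markov splitting (see, e.g., [19]),
$$
P_\gamma(x)=\prod_{e\in\gamma}\frac{x_e}{x_{v(e)}} .\tag{14}
$$
This is a probability distribution on each $\Gamma_k$. By induction along a topological order, users who follow it generate the flow $x$.

Let $\gamma,\tilde\gamma\in\Gamma_k$ and $u=a_\gamma-a_{\tilde\gamma}$. We claim that
$$
c\mapsto P_\gamma(x+cu)\ \text{ is nondecreasing as long as }x+cu>0.\tag{15}
$$
Consider the factor of a link $e\in\gamma$ with tail $v$. It is constant if $e\in\tilde\gamma$. It equals $(x_e+c)/x_v$ if $\tilde\gamma$ leaves $v$ by another link, and $(x_e+c)/(x_v+c)$ if $\tilde\gamma$ avoids $v$. All three are nondecreasing, which proves (15).

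Recommend $\gamma$ with probability $P_\gamma(\bar f+X)$. Since $X$ is elliptical with isotropic covariance, its law is orthogonally invariant on $\mathcal L$. In particular, $\tilde X=X-2\langle X,u\rangle u/\|u\|^2$ has the same law as $X$, and $\bar f+\tilde X>0$. By (15),
$$
2\,\mathbb E\big[P_\gamma(\bar f+X)\langle X,u\rangle\big]=\mathbb E\Big[\big(P_\gamma(\bar f+X)-P_\gamma(\bar f+\tilde X)\big)\langle X,u\rangle\Big]\ge0 .
$$
This is (6).

(iii) See Appendix B. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold. Let $K$ be diagonal with positive diagonal entries, and set $\rho=\max_e\alpha_eK_{ee}/\min_e\alpha_eK_{ee}$. Under the hypotheses of Theorem 1, Theorem 2(i) or Theorem 2(ii), some rule satisfies
$$
S(f^\pi)\ge\frac{4\sqrt\rho}{(1+\sqrt\rho)^2}\,S(f^*).
$$
If $\rho=1$, then $f^\pi=f^*$.

*Proof.* Let $a^2$ and $b^2$ be the smallest and largest values of $\alpha_eK_{ee}$. The quotient $u'Ku/u'Ru$ lies between them, so $a\le\sqrt{\kappa_i}\le b$. Averaging the inequalities $(b-\sqrt{\kappa_i})(\sqrt{\kappa_i}-a)\ge0$ gives
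$$
\frac1n\sum_i\kappa_i\le(a+b)s-ab\le\frac{(a+b)^2s^2}{4ab}.
$$
Hence $\beta\ge4ab/(a+b)^2$, which is the stated bound. If $\rho=1$, then $C(f^\pi)=C(f^*)$, and the optimum is unique. ∎

**Remark 2.** If $\rho=1$, then $X=-Z/2$. By Proposition 1(ii), the conditions on $\bar f+X$ in Theorem 2(i)–(ii) then follow from the full-support assumption of [1]. Thus $\rho=1$ can replace the Metzler hypothesis of [1, Proposition 5]. The condition $\rho=1$ holds when all roads are concatenations of uncorrelated, statistically identical segments, because variance and slope are then both proportional to length.

### D. Tightness

The next result shows that $\beta$ is the exact worst case for every spectrum.

**Theorem 3.** Let $\kappa_1,\dots,\kappa_n>0$ and $\varepsilon>0$. There is a toll-free game with this spectrum that satisfies Assumptions 1 and 2, condition (9), and $S(f^*)=\frac14\sum_i\kappa_i$, and has the following property. For every rule, garbled or not, and under every flat toll, the BWE $f$ satisfies
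$$
C(\bar f)-C(f)\le\frac1{4n}\Big(\sum_i\sqrt{\kappa_i}\Big)^2+\varepsilon,
$$
where $\bar f$ is the toll-free no-information equilibrium.

*Proof.* We first choose a linear deviation, and then build a network on which the users can carry it out.

*The deviation.* By the Schur–Horn theorem [21], every vector majorized by $(\sqrt{\kappa_i})_i$ is the diagonal of a real symmetric matrix with eigenvalues $\sqrt{\kappa_i}$. Let $P$ be such a matrix with all diagonal entries equal to $s$. Let $Q$ be the lower triangular matrix with unit diagonal such that $(Q+Q')/2=P/s$. For $c\ge0$, set
$$
N=Q^{-1}+cI,\qquad B=\frac{N+N'}2=(Q^{-1})'\,\frac Ps\,Q^{-1}+cI .
$$
The matrix $B$ is positive definite, and at $c=0$ we have $NB^{-1}N'=sP^{-1}$. By continuity, we can fix $c>0$ with
$$
\tfrac14\operatorname{tr}(P^2NB^{-1}N')\le\tfrac14ns^2+\varepsilon .\tag{16}
$$
The matrix $U=(I-Q^{-1})/c$ is strictly lower triangular, and $N=I+c(I-U)$.

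*The network.* Let $b>1$ and $\Lambda>0$. Join $o$ to $d$ by disjoint two-link routes $i=0,\dots,n$, where each link of route $i$ has slope $b^{2i}/2$. The pair $(o,d)$ has throughput $(n+1)\Lambda$. The endpoints of each link of route $i$ form a further pair, with a single path and throughput $\Lambda(2b^{2(n-i)}-1)$. All links have the same expected free-flow time.

When each route carries $\Lambda$ units of the $(o,d)$ traffic, each has congestion delay $2\Lambda b^{2n}$. This flow is therefore both $\bar f$ and $f^*(\bar\theta)$. It is the center of the simplex $\mathcal F$.

Describe a rerouting by the changes $x_1,\dots,x_n$ on routes $1,\dots,n$. With $D=[(b,\dots,b^n)]$,
$$
\|x\|^2=\sum_{i=1}^nb^{2i}x_i^2+\Big(\sum_{i=1}^nx_i\Big)^2=(MDx)'(MDx).
$$
Here $M$ is the lower triangular matrix with positive diagonal such that $M'M=I+D^{-1}\mathbf 1\mathbf 1'D^{-1}$. Note that $M\to I$ as $b\to\infty$. We regard $P,N,B,U$ as operators on $\mathcal L$, written in the orthonormal coordinates $MDx$.

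In the coordinates $x$, the operator $U$ has matrix $D^{-1}(M^{-1}UM)D$. Its $(i,j)$ entry is zero for $j\ge i$ and is $O(b^{j-i})$ for $j<i$. Fix $b$ so large that the absolute values of these entries sum to at most $1/(2n+2)$. Suppose that $\mu\in\mathcal F$ puts at least $\Lambda/2$ units of $(o,d)$ traffic on every route. For $x\in\mathcal F$, the rerouting $U(x-\mu)$ changes each route flow by at most $\Lambda/2$. Hence
$$
\mu+U(x-\mu)\in\mathcal F\qquad\forall x\in\mathcal F .\tag{17}
$$

In the orthonormal coordinates, let $Z=P\omega$ with $\omega$ uniform on $\{-1,1\}^n$. Viewing $Z$ as a vector of $\mathbb R^{\mathcal E}$, set $\Theta=\bar\theta+RZ$, with $\bar\theta$ large enough that $\Theta\ge0$. Then $T=P^2$ has the required spectrum. Finally, take $\Lambda\ge(\sum_i\kappa_i)^{1/2}$ so large that (9) holds and $\bar f-Z/2\in\mathcal F$. This is possible because $\mathcal F-\bar f$ is proportional to $\Lambda$, while $\eta$, $X$ and $Z$ do not depend on $\Lambda$.

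*The bound.* Let $f$ be the BWE for some rule and some flat toll. Set $\mu=\mathbb E[f]$ and $G=f-\mu$. Proposition 1(i), applied in the toll-free game, gives
$$
C(\bar f)-C(f)=J(G)-\|\mu-\bar f\|^2 .
$$
We may assume that this is positive. Then (5) gives $\|\mu-\bar f\|\le\Lambda/2$. Every route has slope at least one, so (17) applies.

Only the $(o,d)$ users have a choice, so $f=\sum_m\pi^{od}_mf_m$ for fixed points $f_m\in\mathcal F$. Replacing each $f_m$ by $\mu+U(f_m-\mu)$ defines another response, whose flow is $\mu+UG$. Apply (2) to it. Since $\mathbb E[G]=0$, all deterministic terms drop out, including the toll, and we obtain $\mathbb E\langle Z+G,(I-U)G\rangle\le0$. Therefore
$$
J(G)\le-\mathbb E\langle Z+G,NG\rangle=-\mathbb E\big[\langle N'Z,G\rangle+\langle G,BG\rangle\big]\le\tfrac14\,\mathbb E\langle N'Z,B^{-1}N'Z\rangle ,
$$
where the last step completes the square. The right-hand side is the left-hand side of (16). ∎

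The prior in Theorem 3 is correlated. For uncorrelated links, the condition $\rho=1$ for exact optimality cannot be weakened either, even with a single pair.

**Theorem 4.** Consider two kinds of links, with parameters $\alpha^{(1)},\alpha^{(2)}$ and positive variances $K^{(1)},K^{(2)}$, such that $\alpha^{(1)}K^{(1)}\ne\alpha^{(2)}K^{(2)}$. There is an acyclic network with one origin-destination pair, built from these two kinds, and a mean state for which Assumptions 1 and 2 hold with $t=0$ at every throughput, with the following property. If the link states are uncorrelated and $f^*>0$, then no rule, garbled or not, has $f^*$ as its toll-free BWE.

*Proof.* See Appendix C. ∎

For a bounded prior, the hypothesis $f^*>0$ holds at all sufficiently large throughputs.

## V. Examples

**Example 1.** The seven-link network of [1, Example 4] violates the Metzler condition, and optimality fails there when only one specific link is random. Keep its slopes, let the paths have equal expected free-flow times, and let the link states be uncorrelated with variances proportional to $1/\alpha_e$. By Corollary 1 and Remark 2, the optimum is achieved whenever it has full support. Making the other links uncertain thus removes the obstruction.

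**Example 2.** Consider a single-destination network of identical links with independent Gaussian states of standard deviation $\sigma$, under Assumptions 1 and 2. Here $\beta=1$ and $s^2=\alpha\sigma^2$. Suppose that every mean congestion delay $\bar f_e/\alpha$ is at least $c\,\sigma\sqrt{\log|\mathcal E|}$. Then $\delta\le|\mathcal E|^{1-c^2/2}$. If $\upsilon/f_{\min}$ is polynomially bounded in $|\mathcal E|$ and $c$ is a large enough constant, Theorem 2(iii) shows that the recovered fraction tends to one as the network grows. The noise only has to be a logarithmic factor below the congestion delays.

**Example 3.** For general networks and priors, full support cannot replace (9). Place three pairs of parallel links in series, with unit throughput and no tolls. Label the links of stage $j$ by $\pm$, and give both the parameter $\alpha_j$, where $\sqrt{\alpha_1}=\sqrt{\alpha_2}=0.9$ and $\sqrt{\alpha_3}=0.5$. Let $\omega_1,\omega_2,\tilde\omega_1,\tilde\omega_2,\tilde\omega_3$ be independent fair signs, let $\omega_3=\omega_1\omega_2$, and set
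$$
\Theta_{j,\pm}=4+(\tilde\omega_j\mp\omega_j)/\sqrt{\alpha_j}.
$$
The states are uncorrelated and $\rho=1$. The optimum sends a fraction $(1+\sqrt{\alpha_j})/2<1$ of the users over link $\omega_j$ of stage $j$. That link is faster than the other by $1/\sqrt{\alpha_j}$.

Suppose that this flow were a BWE. The product of a user's first two choices would equal $\omega_3$ with probability at least $0.9$, while her third choice would equal $\omega_3$ with probability $0.75$. She would gain by replacing her third choice with that product. Hence no rule achieves the optimum.

## VI. Conclusion

For affine delays, a nondegenerate and efficient no-information equilibrium, and small nonsingular fluctuations, we have determined the worst-case fraction of the optimal saving that private information recovers, over all networks with a given spectrum. It equals one exactly when all the eigenvalues coincide.

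Several questions remain open. Example 3 shows that some restriction on the amplitude is needed, but (9) is strong on large networks and we do not know its best form. We also do not know whether the constant in Corollary 1 is tight for uncorrelated links when $\rho>1$. Finally, Proposition 2 uses affine delays, and an analogue for nonlinear delays would be of interest.

## Appendix: Proofs

### A. Proof of Proposition 3

(i) The polytope $\mathcal F^\circ$ is the face of $\mathcal F$ on which $\bar c'x$ is minimal, and it contains $\bar f$. Suppose that $\bar f$ lies in a proper face $\mathcal H$ of $\mathcal F^\circ$. Then $\bar\theta+t=\bar c-R\bar f$, where $\bar c$ annihilates $\mathcal F^\circ-\mathcal F^\circ$ and $\bar f\in\mathcal H$. Thus $\bar\theta$ lies in an affine subspace of dimension at most $|\mathcal E|-\dim\mathcal F^\circ+\dim\mathcal H<|\mathcal E|$. There are finitely many pairs of faces, which proves the claim for fixed $t$. For $t=Rf^*(\bar\theta)=R\bar f$, apply the same argument to $\bar\theta=\bar c-2R\bar f$.

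(ii) For small $r$, condition (9) holds in the reduced game. Consider the rule (12) and its equilibrium $\bar f+F$ in that game. By (4), $\mathbb E\|F\|=O(r)$. By (13), every posterior has density at most $2$ with respect to the prior. After any message, the expected link costs are therefore within $O(r)$ of $\bar c$, with constants independent of the prior. Under $\bar c$, the paths outside $\Gamma_k^\circ$ are strictly more expensive than those inside. For small $r$ no user prefers them, so $\bar f+F$ is also the BWE of the original game. This proves (10).

If $t=Rf^*(\bar\theta)$, then $\bar c=\bar\theta+2R\bar f$. For small $r$, the flow $\bar f-Z/2$ belongs to $\mathcal F^\circ$. Its marginal link costs are $\bar c+(\Theta-\bar\theta)-RZ$. They give equal costs to the paths in each $\Gamma_k^\circ$ and are within $O(r)$ of $\bar c$. Hence this flow is optimal in both games, and (11) carries over. ∎

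### B. Proof of Theorem 2(iii)

For $x\in\mathcal L$, let $g(x)=\max\{1,\max_e(-2x_e/\bar f_e)\}$. Set $H=X/g(X)$ and $h=\bar f+H$. Then $h\ge\bar f/2$, so $h\in\mathcal F$ and $|H_e|\le h_e$ for every $e$. Recommend $\gamma$ with the probability $P_\gamma(h)$ given by (14). Following the recommendations generates $h$.

The vector $X$ is Gaussian with covariance $(s^2/4)I$. Since $|x_e|\le\sqrt{\alpha_e}\|x\|$, the entry $X_e$ has variance at most $\alpha_es^2/4$. By the Gaussian tail bound, the event $\mathcal B=\{g(X)>1\}$ has probability at most $\delta$.

Let $u=a_\gamma-a_{\tilde\gamma}$, and let $\partial_u$ denote differentiation with respect to $X$ in the direction $u$. Almost everywhere,
$$
\partial_uh=\frac ug-\frac{\partial_ug}{g}\,H,\qquad|\partial_ug|\le\frac2{f_{\min}}\mathbf 1_{\mathcal B}.
$$
By (15), the derivative of $P_\gamma$ at $h$ in the direction $u$ is nonnegative. Since $|H_e|\le h_e$, the derivative of $\log P_\gamma$ at $h$ in the direction $H$ is at most $2L$ in absolute value. The map $X\mapsto P_\gamma(h)$ is Lipschitz, so Gaussian integration by parts gives
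$$
\mathbb E\big[P_\gamma(h)\langle X,u\rangle\big]=\frac{s^2}4\,\mathbb E[\partial_uP_\gamma(h)]\ge-\frac{s^2L}{f_{\min}}\,\mathbb E[P_\gamma(h)\mathbf 1_{\mathcal B}].
$$
Let $F=f^\pi-\bar f$. Summing against the equilibrium response yields
$$
\mathbb E\langle X,F-H\rangle\le s^2L\upsilon\delta/f_{\min}.
$$

Set $D=H-X$ and $\Sigma=\sum_i\kappa_i\ge ns^2$. By Proposition 1(i), (3) and (8),
$$
S(f^\pi)\ge-\mathbb E\langle Z+F,H\rangle=\frac{ns^2}4-\mathbb E\langle X,F-H\rangle-\mathbb E\langle Z+F+X,D\rangle .
$$
By (4) and $\mathbb E\|X\|^2\le\Sigma/4$, we have $\mathbb E\|Z+F+X\|^2\le9\Sigma/4$. Moreover, $\|D\|\le\|X\|\mathbf 1_{\mathcal B}$ and $\mathbb E\|X\|^4\le3(\Sigma/4)^2$, so $\mathbb E\|D\|^2\le\sqrt{3\delta}\,\Sigma/4$. The last expectation in the display is thus at most $\frac34(3\delta)^{1/4}\Sigma\le\delta^{1/4}\Sigma$. Consequently,
$$
S(f^\pi)\ge\Big(\beta-4\delta^{1/4}-\frac{4L\upsilon\delta}{nf_{\min}}\Big)\frac\Sigma4 .
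$$
If the bracket is nonnegative, the claim follows from $S(f^*)\le\Sigma/4$. Otherwise it follows from $S(f^*)\ge S(f^\pi)\ge0$, where the last inequality is (3) with $H=0$. ∎

### C. Proof of Theorem 4

Write $c_i=\alpha^{(i)}K^{(i)}$ and assume that $c_1<c_2$. Choose an odd integer $\ell$ with
$$
(\ell-1)(c_2-c_1)>6c_1 .\tag{18}
$$

*The network.* Start from a Wheatstone network made of chains of links of the first kind. The chains $o\to a$, $a\to b$ and $b\to d$ have $\ell$ links each, and we call $a\to b$ the *bridge*. The chains $a\to d$ and $o\to b$ have $3\ell$ links each.

For $0\le j\le\ell$, let $A_j$ be the node $j$ links after $a$ on $a\to d$, and let $B_j$ be the node $\ell-j$ links before $b$ on $o\to b$. Add the *zigzag*
$$
a=A_0\to B_1\to A_2\to B_3\to\dots\to B_\ell=b,
$$
in which each arrow is a new chain of $N$ links. The $(\ell-1)/2$ chains $B_j\to A_{j+1}$ are of the second kind, and the others are of the first.

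Regard link $e$ as a resistor of resistance $1/\alpha_e$. As $N\to\infty$, the conductances of the new chains vanish. Potentials at the original nodes therefore converge to those of the Wheatstone network alone.

Hold $o$ and $d$ at potentials $5$ and $0$. The limiting potentials are $3$ at $a$, $2$ at $b$, and $3-j/\ell$ at both $A_j$ and $B_j$. For large $N$ the potential thus decreases strictly along every link, and the network is acyclic. Take $\bar\theta_e$ proportional to the potential drop on $e$. All paths then have the same expected free-flow time, and $\bar f=f^*(\bar\theta)>0$ is a multiple of the electrical current. The space $\mathcal L$ consists of all circulations.

*A covariance computation.* Fix a link $g$ of the bridge, and define $\chi\in\mathcal L$ by $\langle\chi,x\rangle=x_g$ for all $x\in\mathcal L$. This is the current driven by a unit voltage source in $g$. For $e\ne g$, the number $\chi_e/\alpha_e$ is the drop along $e$ of a potential $\psi$, which we normalize by $\psi(a)=0$.

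In the limit, this current returns from $b$ to $a$ through two parallel routes of $4\ell$ links each. Hence
$$
\psi(b)\to\frac23,\qquad\psi(A_j)\to\frac j{6\ell},\qquad\psi(B_j)\to\frac12+\frac j{6\ell}.
$$
For large $N$, the drop along each chain $B_j\to A_{j+1}$ exceeds $1/3$.

Let $u\in\mathcal L$ be the incidence vector of the bridge minus that of the zigzag. Since $\langle\chi,u\rangle=u_g=1$ and $K$ is diagonal, (18) gives
$$
\chi'Ku=c_1\langle\chi,u\rangle-(c_2-c_1)\sum_{e\text{ of the second kind}}\frac{\chi_e}{\alpha_e}<c_1-(c_2-c_1)\frac{\ell-1}6<0 .
$$

*The deviation.* Since $f^*>0$, Proposition 1(ii) gives $f^*=\bar f-Z/2$. Suppose that $f^*$ is the BWE of some rule. Let every user who crosses the bridge take the zigzag instead. This is a response, with flow $f^*-f_g^*u$. By (3),
$$
0\ge\mathbb E\langle Z/2,f^*_gu\rangle=-\frac14\,\mathbb E\big[\langle\chi,Z\rangle\langle u,Z\rangle\big]=-\frac14\chi'Ku>0,
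$$
a contradiction. ∎
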